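# The Untrimmed Mean of Regression Quantiles under Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of all the regression quantiles is an analogue of the sample mean, and has been expected to behave like least squares. With heavy-tailed errors its slopes can behave much better, because leverage points do the trimming. We consider linear models of fixed dimension, with i.i.d. errors and standardized designs having a bounded moment of order $2+\delta$. Let $r_n$ be the radius of the largest ball about the centroid that lies in the convex hull of the design. With Cauchy errors, for which least squares is inconsistent, the slopes are consistent if and only if $r_n\to\infty$. Their error is then of exact order $\sqrt{\log r_n}/r_n$, and with one regressor it is asymptotically normal. If $r_n\asymp n^{1/\nu}$, then for an arbitrary error distribution the slopes are consistent if and only if $x^{\nu/(\nu+1)}P(|u|>x)\to0$. When $r_n\to\infty$, the exact order of the error is found for symmetric densities with power tails of every index in $(0,2)$.

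KEYWORDS: Regression quantiles, L-estimation, leverage, heavy tails, law of large numbers.

## 1. Introduction

We ask what the untrimmed mean of the regression quantiles does when the errors have no variance, or no mean. The model is

$$y_i=\beta_1+z_i\cdot\gamma+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $u_i$ are i.i.d. with distribution $F$. The $z_i\in\mathbf R^d$ are nonrandom and may depend on $n$, and $d\ge1$ is fixed. By equivariance we take $\sum z_i=0$ and $n^{-1}\sum z_iz_i'=I$.

The $\theta$th regression quantile of Koenker and Bassett (1978) minimizes $\sum\rho_\theta(y_i-a-z_i\cdot g)$, where $\rho_\theta(x)=x^+-(1-\theta)x$. Let $\hat\gamma(\theta)$ be the slope vector of any measurable choice of solution, and put

$$\tilde\gamma=\int_0^1\hat\gamma(\theta)\,d\theta. \tag{1.2}$$

Koenker and Portnoy (1986) proved asymptotic normality for trimmed versions of (1.2). They conjectured that, under suitable tail conditions on $F$, the untrimmed version has the limiting behavior of least squares. Their simulations, which concern the trimmed estimator, cross normal and Student designs with errors as heavy-tailed as the Cauchy.

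For such errors one might expect (1.2) to fail along with least squares. Indeed its intercept is exactly $\bar y$. But the slopes need not fail. With standard Cauchy errors and one standard normal regressor, we shall see that

$$\sqrt{\frac{\log n}{\log\log n}}\;(\tilde\gamma-\gamma)\ \to\ N\Big(0,\frac{4\log2}{\pi^2}\Big) \tag{1.3}$$

in law. With a Student(3) regressor the error is of order $n^{-1/3}\sqrt{\log n}$.

The governing quantity is the inradius of the design about its centroid,

$$r=r_n=\min_{|e|=1}\max_i\,e\cdot z_i. \tag{1.4}$$

The intuition is as follows. A high regression quantile plane is drawn upward by the largest errors. It cannot tilt much without passing beneath a remote design point, whose error is typically of ordinary size. The $k$ observations above the plane exert a torque of order $\sqrt k$, while the remote point can resist a torque of order $r$. So roughly $r^2$ quantiles at each end are pinned by the convex hull of the design.

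The theory of regression L-statistics in Koenker and Portnoy (1986) and Gutenbrunner and Jurečková (1992) keeps away from these quantiles. The most extreme plane was studied by Smith (1994), Portnoy and Jurečková (1999) and Knight (2001). The closest work is Chernozhukov (2005), who obtains Poisson limits at extreme orders and normal limits at intermediate orders. For heavy tails his extreme-order limit is confined to planes that do not change sign over the design, and the same constraint is central here. He assumes a compact design, noting that the theory may otherwise change, and treats finitely many quantiles at a time. Our effect requires an unbounded design and control of all quantiles together.

He, Jurečková, Koenker and Portnoy (1990) showed that leverage harms the finite-sample tail behavior of regression estimators, whereas here it improves the rate. Beare and Kaji (2026) study integrated quantiles under heavy tails without covariates. We know of no earlier result on (1.2) under infinite variance.

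Section 2 gives distribution-free upper and lower bounds. Section 3 derives laws of large numbers from them, and Section 4 gives exact rates and limit laws.

## 2. Finite-Sample Bounds for the Slopes

We set $\beta_1=0$ and $\gamma=0$, without loss of generality. One design condition is used throughout:

X: $n^{-1}\sum|z_i|^{2+\delta}\le L$, for fixed $\delta\in(0,1]$ and $L<\infty$.

In this section, positive constants $c,C$ depend only on $d,\delta,L$.

For a unit vector $e$, Hölder's inequality bounds $n^{-1}\sum(e\cdot z_i)^+=(2n)^{-1}\sum|e\cdot z_i|$ from below. The Cauchy–Schwarz and Chebyshev inequalities then give $c_0\in(0,1)$ such that, for every unit $e$,

$$\#\{i:\ e\cdot z_i\ge c_0,\ |z_i|\le1/c_0\}\ge c_0n. \tag{2.1}$$

Thus $r\ge c_0$. Also $r^2\le n$ and $r^{2+\delta}\le Ln$, so $r^2/n\to0$.

Let $v_1\ge\dots\ge v_n$ be the ordered errors, with ties broken at random, and let $\zeta_1,\dots,\zeta_n$ be their design points. The $\zeta_i$ are a uniformly random permutation of the design, independent of $v$. Let $w_1\ge\dots\ge w_n$ be the ordered $|u_i|$, and put

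$$B_j=\frac1n\sum_{k=j}^n\frac{w_k}{r\vee\sqrt k}.$$

Write $\bar\gamma(\theta)$ for the largest norm of a slope vector among all solutions at level $\theta$.

*Theorem 2.1* Under X, conditionally on any value of $v$:

(i) For each $\epsilon>0$ there is $K=K(\epsilon,d,\delta,L)$ such that $\int_0^1\bar\gamma(\theta)\,d\theta\le KB_1$ with probability at least $1-\epsilon$.

(ii) With probability at least $c$, we have $|\tilde\gamma|\ge c\,w_1/(nr)-CB_2$.

We index quantiles by $t=n(1-\theta)$, writing $\hat\gamma_t$ and $\bar\gamma_t$. Up to a constant the objective is

$$\Phi_t(a,g)=ta+\sum_i(v_i-a-\zeta_i\cdot g)^+.$$

Let $\omega_i(t)=1\wedge(t-i+1)^+$ and $S_t=\sum\omega_i(t)\zeta_i$. Then $\Phi_t(v_{\lceil t\rceil},0)=\sum\omega_i(t)v_i$. For any $\omega\in[0,1]^n$ with $\sum\omega_i=t$,

$$\Phi_t(a,g)\ge\sum\omega_i(v_i-\zeta_i\cdot g), \tag{2.2}$$

which is weak duality for the linear program. Hence every solution satisfies

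$$-\hat\gamma_t\cdot\sum\omega_i\zeta_i\ \le\ \sum(\omega_i(t)-\omega_i)v_i. \tag{2.3}$$

For integer $j$ we have $E|S_j|^2\le dj$, and $S_j/(n-j)$ is a martingale. Doob's inequality, applied from both ends of the sample, gives

$$E\max_{t\le k}|S_t|^2\le Ck,\qquad 1\le k\le n. \tag{2.4}$$

*Lemma 2.1* Conditionally on $v$, the following hold.

(a) $\bar\gamma_t\le2w_1/c_0^2$ for all $t\le n/2$.

(b) For an integer $k\le n/2$, with probability at least $1-Ck/r^2$, we have $\bar\gamma_t\le4w_{1\vee\lfloor t\rfloor}/r$ for all $t\le k$.

(c) For real $k\in[1,n/2]$, let $m=\lceil4c_0^{-2}(\sqrt k+\max_{t\le k}|S_t|)\rceil$. With probability at least $1-C/k$, we have $m\le k/4$ and

$$\bar\gamma_t\le(2/c_0)(v_{\lceil t\rceil-m}-v_{\lceil t\rceil+m}),\qquad k/2<t\le k.$$

(d) For $8\le\kappa\le n/2$ and $\epsilon>0$, with probability at least $1-C/\kappa-\epsilon$,

$$\int_\kappa^{n/2}\bar\gamma_t\,dt\le\frac C\epsilon\sum_{j>\kappa/8}\frac{w_j}{\sqrt j}.$$

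*Proof.* Take a solution with $\hat\gamma_t\ne0$, and let $e=-\hat\gamma_t/|\hat\gamma_t|$.

(a) Let $\chi_i$ indicate the points counted in (2.1), and take $\omega_i=(t/n)(1+\chi_i-\bar\chi)$. Then (2.3) gives $tc_0^2|\hat\gamma_t|\le2tw_1$.

(b) At most $dn/r^2$ points have $|z_i|\ge r$. With the stated probability, $\max_{t\le k}|S_t|\le r/2$, and none of these points has rank at most $k$ or absolute error exceeding $w_k$. Choose $j$ with $e\cdot\zeta_j\ge r$. For $t\ge1$, use the weights $\omega(t-1)$ together with unit weight at $j$. This gives $(r/2)|\hat\gamma_t|\le2w_{\lfloor t\rfloor}$. For $t<1$, put weight $t$ at $j$.

(c) By (2.4), $Em^2\le Ck$, so $P(m>k/4)\le C/k$. Apply Hoeffding's (1963) inequality for sampling without replacement to the sets (2.1), with the direction ranging over a $c_0^2/2$-net of the sphere. Outside an event of probability $Ck^2\exp(-c\sqrt k)$, every run of $l\ge\sqrt k$ consecutive indices in $[1,2k]$ contains, for every unit $e$, at least $c_0l/2$ indices with $e\cdot\zeta_i\ge c_0/2$.

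Let $j=\lceil t\rceil$ and $q=\lceil c_0m/2\rceil$. Starting from $\omega(t)$, remove the weight from $q$ indices in $[j-m,j-1]$ with $e\cdot\zeta_i\le-c_0/2$. Give it to $q$ indices in $[j+1,j+m]$ with $e\cdot\zeta_i\ge c_0/2$. Then

$$(qc_0-|S_t|)\,|\hat\gamma_t|\le q(v_{j-m}-v_{j+m}),$$

and $|S_t|\le qc_0/2$.

(d) In summing (c) over $j$, each spacing of the $v$'s is counted at most $2m$ times, and every $v_i$ involved has $|v_i|\le w_{\lceil k/4\rceil}$. So on the event in (c),

$$\int_{k/2}^k\bar\gamma_t\,dt\le Cm\,w_{\lceil k/4\rceil}.$$

The right side has mean at most $C\sum_{k/8<j\le k/4}w_j/\sqrt j$. Sum over $k=n2^{-l}>\kappa$, $l\ge1$, and use Markov's inequality. □

*Proof of Theorem 2.1.* (i) Replacing $u$ by $-u$ exchanges $\theta$ and $1-\theta$, so it suffices to treat $t\le n/2$. Choose a large integer $\kappa_0$ and a small $\eta>0$, depending on $\epsilon$. If $\eta r^2\ge\kappa_0$, split the integral at $\lfloor\eta r^2\rfloor$ and use (b) and (d). Otherwise $r^2<\kappa_0/\eta$, and we split at $\kappa_0\wedge(n/2)$ and use (a) and (d). In both cases the bounds are at most a constant times $\sum w_j/(r\vee\sqrt j)$.

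(ii) Changing signs if necessary, suppose $v_1=w_1$. Let $u^*$ be the sample with $v_1$ lowered to $w_2$, and mark its quantities by a star. We claim that

$$\zeta_1\cdot\hat\gamma_t\ge-|\zeta_1|\,\bar\gamma_t^*,\qquad0<t<n. \tag{2.5}$$

Let $(a,\hat\gamma_t)$ be the solution. If $a+\zeta_1\cdot\hat\gamma_t\le w_2$, it also solves the starred problem, because $\Phi^*_t\ge\Phi_t-(w_1-w_2)$ with equality at this point. Then (2.5) holds.

Suppose instead that $a+\zeta_1\cdot\hat\gamma_t>w_2$. If $a\le w_2$, then $\zeta_1\cdot\hat\gamma_t>0$. If $a>w_2$, note that $ta\le\Phi_t(w_1,0)=tw_1$, and hence

$$ta+w_1-a-\zeta_1\cdot\hat\gamma_t\le\Phi_t(a,\hat\gamma_t)\le\Phi_t(a,0)=ta+w_1-a.$$

Again $\zeta_1\cdot\hat\gamma_t\ge0$, which proves (2.5).

Now let $e$ attain the minimum in (1.4). With probability at least $c_0$, we have $h=-e\cdot\zeta_1/r\ge c_0/r$ and $|\zeta_1|\le1/c_0$. Put $A=(w_1-w_2)/(1+h)$. The plane $(w_2+A,-Ae/r)$ passes through the top observation and has height at least $w_2$ at all design points. Its objective value is therefore $t(w_2+A)$. For $t\le1$, (2.2) with weight $t$ on the top observation gives

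$$\zeta_1\cdot\hat\gamma_t\ge(w_1-w_2)\frac h{1+h}\ge\frac{c_0(w_1-w_2)}{2r}.$$

Together with (2.5), this yields

$$|\tilde\gamma|\ge\frac{c_0^2(w_1-w_2)}{2nr}-\int_0^1\bar\gamma^*(\theta)\,d\theta.$$

The vector $u^*$ is also a uniformly random arrangement of fixed numbers, so (i) applies to it with $\epsilon=c_0/2$. Finally, $B_1^*+w_2/(nr)\le CB_2$. □

## 3. Laws of Large Numbers

For symmetric errors the sample mean is consistent exactly when $xP(|u|>x)\to0$. For the slopes (1.2), the condition depends on the design.

*Theorem 3.1* Assume X.

(a) Suppose $P(|u|>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $0<\alpha\le1$. Then $\tilde\gamma$ is consistent if and only if $n^{1/\alpha-1}/r_n\to0$.

(b) Suppose $r_n\asymp n^{1/\nu}$ for some $\nu>2$, and let $F$ be arbitrary. Then $\tilde\gamma$ is consistent if and only if

$$x^{\nu/(\nu+1)}P(|u|>x)\to0\qquad(x\to\infty). \tag{3.1}$$

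*Proof.* Let $q(s)=\inf\{x\ge0:P(|u|>x)\le s\}$. Write $w_k=q(U_k)$, with uniform order statistics $U_1<\dots<U_n$. By Daniels (1945),

$$P\{U_k\ge k/(Kn)\text{ for all }k\}=1-1/K,\qquad K\ge1. \tag{3.2}$$

*Sufficiency.* In (a), (3.2) gives $B_1=O_p(n^{1/\alpha-1}/r)$ if $\alpha<1$, and $B_1=O_p(r^{-1}\log(2+r))$ if $\alpha=1$.

In (b), put $\rho=1+1/\nu$. Condition (3.1) is equivalent to $s^\rho q(s)\to0$ as $s\to0$. So for each $\epsilon$ there is $A$ with $q(s)\le\epsilon s^{-\rho}+A$ for all $s$. On the event in (3.2),

$$B_1\le\epsilon K^\rho\,\frac{n^\rho}{nr}\sum_kk^{-\rho}+\frac{2A}{\sqrt n}.$$

Since $nr\asymp n^\rho$, we get $B_1\to0$ in probability. Theorem 2.1(i) now applies in both cases.

*Necessity.* For $s\in[1/(2n),1/n]$, consider the event

$$\mathcal A=\{U_1\le s,\ \ U_k\ge(K\vee k/4)/n\text{ for all }k\ge2\}.$$

We have $P(U_1\le s,\ U_2>K/n)=ns(1-K/n)^{n-1}$. Given this event, the other $n-1$ variables are i.i.d. and stochastically larger than uniform. So (3.2) gives $P(\mathcal A)\ge e^{-K}/6$ for large $n$.

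In (a), take $s=1/n$. On $\mathcal A$ we have $w_1\ge cn^{1/\alpha}$ and

$$\frac{nrB_2}{w_1}\le C\sum_k(K\vee k/4)^{-1/\alpha}\frac r{r\vee\sqrt k}.$$

This is uniformly small for large $K$ if $\alpha<1$. The same holds for $\alpha=1$ along any subsequence on which $r$ is bounded. In these cases Theorem 2.1(ii) gives

$$|\tilde\gamma|\ge c\,n^{1/\alpha-1}/r\quad\text{with probability bounded away from zero.} \tag{3.3}$$

In (b), suppose $\psi(s)=s^\rho q(s)$ does not tend to zero. We use the device of Pólya peaks. There are $s_j\to0$ and $C$ such that $\psi(s_j)\ge1/C$ and $\psi(s)\le C\psi(s_j)$ for all $s\ge s_j$. This is clear if $\psi$ is bounded; otherwise take near-maximizers of $\psi$ on $[1/j,1)$.

Let $n=\lfloor1/s_j\rfloor$ and $s=s_j$. On $\mathcal A$ we have $w_1\ge q(s_j)$ and $nrB_2\le CK^{1-\rho}q(s_j)$. For large fixed $K$, Theorem 2.1(ii) gives $|\tilde\gamma|\ge c\,q(s_j)/(nr)\ge c'>0$ with probability bounded away from zero. □

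*Remark.* With Cauchy errors, each least squares slope is exactly Cauchy, with scale bounded below by (2.1). By contrast, $\tilde\gamma$ is consistent as soon as $r_n\to\infty$. Since Theorem 2.1(i) bounds $\int|\hat\gamma|$, the sufficiency statements hold simultaneously for all trimmed means with trimming proportion in $[0,1/4]$.

## 4. Limit Laws for the Untrimmed Mean

We now assume X, $r_n\to\infty$, and

F: $F$ is symmetric, with density $f(x)\sim\alpha x^{-\alpha-1}$ as $x\to\infty$, where $0<\alpha<2$.

Up to scale, this covers the symmetric stable laws of index below two and the Student laws with fewer than two degrees of freedom. Constants may now depend on $F$.

The design enters through

$$P_n(g)=\sum_i(-1-z_i\cdot g/r)^+,\qquad D_n=\{g:P_n(g)=0\}.$$

By (1.4), $P_n(g)\ge|g|-1$. The convex set $D_n$ lies in the unit ball and contains the origin and a unit vector. Write $h_D(x)=\max_{g\in D}x\cdot g$, and let

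$$G_n(s,x)=\arg\min_g\{\tfrac12\alpha s|g|^2-x\cdot g+P_n(g)\}.$$

Define

$$\sigma_n=\begin{cases}n^{1/\alpha-1}\,r^{-1},&0<\alpha<1,\\ r^{-1}\sqrt{\log r},&\alpha=1,\\ n^{1/\alpha-1}\,r^{1-2/\alpha},&1<\alpha<2.\end{cases}$$

*Theorem 4.1* Under X, F and $r_n\to\infty$, the sequence $\tilde\gamma/\sigma_n$ is tight, and no subsequence of it tends to zero in probability. Moreover:

(i) Let $\alpha<1$. Suppose $D_n\to D$ in the Hausdorff metric, and the empirical law of the design converges weakly to a law $\mu$ with a density. Then $\tilde\gamma/\sigma_n\to Y_1-Y_2$ in law, where $Y_1,Y_2$ are independent copies of

$$\int_0^\infty\Gamma_{\lceil t\rceil}^{-1/\alpha}\,\nabla h_D(S_t^\mu)\,dt.$$

Here the $\Gamma_k$ are unit Poisson arrival times, and $S^\mu$ is an independent, linearly interpolated random walk with step law $\mu$.

(ii) Let $\alpha=1$ and $D_n\to D$. Then $\tilde\gamma/\sigma_n\to N(0,\Sigma_D)$ in law, where

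$$\Sigma_D=16\int_0^1\operatorname{Cov}\big(\nabla h_D(Z),\nabla h_D(Z_\rho)\big)\frac{d\rho}\rho,$$

and $Z,Z_\rho$ are jointly normal standard vectors with cross-covariance $\rho I$.

(iii) Let $\alpha>1$. On a suitable probability space, $\tilde\gamma/\sigma_n=Y_{n1}-Y_{n2}+o_p(1)$, where $Y_{n1},Y_{n2}$ are independent copies of

$$Y_n=\int_0^\infty s^{-1/\alpha}G_n(s,W(s))\,ds,$$

and $W$ is standard Brownian motion in $\mathbf R^d$.

The proof needs three lemmas. Let $\mathcal G$ be the event

$$w_k\le K(n/k)^{1/\alpha}\ \ (k\le n),\qquad v_k\ge K^{-1}(n/k)^{1/\alpha}\ \ (k\le r\sqrt n).$$

For uniform order statistics, $nU_k/k$ is bounded above and below in probability, uniformly in $k$. Hence $\liminf_nP(\mathcal G)\to1$ as $K\to\infty$. Constants below may depend on $K$, and $n$ is large.

*Lemma 4.1* There are independent Brownian motions $W_1,W_2$ such that

$$E|S_t-W_1(t)|^2\le Ct(t^{-c}+t/n),\qquad1\le t\le n/4,$$

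and the same holds for $W_2$ and the walk built from $-u$.

*Proof.* Generate the $\zeta$'s alternately from the top and the bottom. At step $j$, draw a label uniformly from $\{1,\dots,n\}$, and replace it by a uniform unused label if it has already been used. The resulting change in the design point has second moment at most $4dj/n$. Its conditional mean given the past has $L^2$ norm at most $C\sqrt j/n$. So the two walks are within $Ct/\sqrt n$, in $L^2$, of two independent walks with i.i.d. steps.

For a normalized sum of $l$ such steps, Lindeberg's replacement argument and smoothing give Wasserstein-1 distance at most $Cl^{-\delta/6}$ from $N(0,I)$. These sums have bounded moments of order $2+\delta$. By Hölder's inequality, the same coupling has mean squared error at most $Cl^{-c}$.

Couple the increments over the blocks $((j-1)^2,j^2]$ independently in this way, and fill in with Brownian bridges. The block errors are independent and centered, and an incomplete block contributes $O(\sqrt t)$ to the mean square. □

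The next lemma describes the pinned quantiles. Put $\hat g_t=r\hat\gamma_t/v_{\lceil t\rceil}$.

*Lemma 4.2* Let $k=\lceil t\rceil\le r^2$ and $\epsilon=(k/r^2)^{1/10}$, and suppose $\tau=t-k+1\ge\epsilon$. On $\mathcal G$, outside an event of probability $C\epsilon$, there is $\tilde g\in D_n$ with

$$|\hat g_t-\tilde g|\le3\epsilon,\qquad S_t\cdot\tilde g\ge h_{D_n}(S_t)-6\sqrt{\epsilon k}.$$

*Proof.* We may assume $\epsilon\le1/3$. Call a design point *remote* if its norm is at least $r/2$. On $\mathcal G$, at most $Ck\epsilon^{-2}$ errors exceed $\epsilon v_k$ in absolute value. So, outside an event of probability $C\epsilon$, no remote point has such an error, and

$$|S_{k-1}|+|\zeta_k|\le\sqrt{k/\epsilon}=r\epsilon^{9/2}.$$

For remote $\zeta_j$, use (2.3) with unit weights on the top $k-1$ observations and weight $\tau$ at $j$. This gives

$$-\zeta_j\cdot\hat g_t/r\le1+\epsilon+\epsilon|\hat g_t|.$$

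Some remote point has $-\zeta_j\cdot\hat g_t\ge r|\hat g_t|$, so $|\hat g_t|\le2$. Therefore $-\zeta_j\cdot\hat g_t/r\le1+3\epsilon$ for all $j$, remote or not. Thus $\tilde g=\hat g_t/(1+3\epsilon)$ lies in $D_n$.

Next let $g^*$ maximize $S_t\cdot g$ over $D_n$, and put $g=(1-2\epsilon)g^*$. Consider the plane through $(\zeta_k,v_k)$ with slope $v_kg/r$. Its objective value is

$$\sum\omega_i(t)v_i-v_kS_t\cdot g/r,$$

plus the negative parts of its residuals with $i<k$ and the positive parts of those with $i>k$. Since $|\zeta_k|\le\epsilon r$, observations with $v_i\le\epsilon v_k$ contribute nothing. The added terms are therefore at most $v_k\Pi$, where

$$\Pi=\sum_{i\ne k}\big(|\zeta_i-\zeta_k|/r-|x_i|\big)^+\,1\{x_i>\epsilon-1\},\qquad x_i=v_i/v_k-1.$$

Given $v_k$, the errors on either side of it are i.i.d. samples from $F$ restricted to that side. For $v_k$ in the range allowed by $\mathcal G$, we have $\epsilon v_k\to\infty$ uniformly. By F, the intensity of the $x_i$ on $(\epsilon-1,\infty)$ is then at most

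$$Cn\,v_k(\epsilon v_k)^{-\alpha-1}\le Ck\epsilon^{-3}.$$

The $\zeta$'s are independent of $v$, so $E[\Pi;\mathcal G]\le Ck\epsilon^{-3}/r^2$. By Markov's inequality, $r\Pi\le\epsilon\sqrt k$ outside an event of probability $C\epsilon$.

Comparison with (2.2), taking $\omega=\omega(t)$, gives

$$S_t\cdot\hat g_t\ge(1-2\epsilon)h_{D_n}(S_t)-\epsilon\sqrt k.$$

Since $|S_t|\le\sqrt{k/\epsilon}$, the claim follows. □

The last lemma describes the quantiles at which the design lets go. Without $P_n$ its right side would be normal, as in the intermediate-order theory for compact designs.

*Lemma 4.3* Fix $s>0$, and let $t=sr^2$ and $a_0=F^{-1}(1-t/n)$. Then

$$r\hat\gamma_t/a_0=G_n(s,W_1(t)/r)+o_p(1).$$

*Proof.* Put $x_i=u_i/a_0-1$ and $j=\#\{i:x_i>0\}$. Let $\ell(x,y)=|x-y|$ if $x$ lies between $0$ and $y$, and $\ell(x,y)=0$ otherwise. The identity of Knight (1998) gives

$$\begin{aligned}H(b,g)&:=a_0^{-1}\big[\Phi_t(a_0(1+b/r),a_0g/r)-\Phi_t(a_0,0)\big]\\&=-\frac{j-t}r\,b-\frac{S_j}r\cdot g+\sum_i\ell\Big(x_i,\frac{b+z_i\cdot g}r\Big).\end{aligned}$$

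The count $j$ is binomial with mean $t$ and is independent of the $\zeta$'s. So $(j-t)/r=O_p(1)$ and $E|S_j-S_t|^2=O(r)$. By Lemma 4.1, $S_j=W_1(t)+o_p(r)$.

Let $\lambda=1/\log r$, and split the sum according to whether $|z_i|\le\lambda r$. Near zero the density of $x_i$ is $(1+o(1))\alpha t/n$. By X, the part with $|z_i|\le\lambda r$ has mean tending to $\frac12\alpha s(b^2+|g|^2)$ and variance $O(\lambda)$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). The other part is nonnegative, so the minimizer $(\hat b,\hat g)$ of $H$ is $O_p(1)$.

The probability that some point with $|z_i|>\lambda r$ has $|u_i|>\lambda a_0$ is at most

$$Ln(\lambda r)^{-2-\delta}\cdot C\lambda^{-\alpha}r^2/n\to0.$$

Otherwise, for bounded $(b,g)$, the second part of the sum lies between $P_n(g/(1+2\lambda))$ and $P_n(g/(1-2\lambda))$. Let $(b^*,g^*)=O_p(1)$ minimize

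$$M(b,g)=-\frac{j-t}r\,b-\frac{W_1(t)}r\cdot g+\tfrac12\alpha s(b^2+|g|^2)+P_n(g).$$

Then

$$M\Big(\hat b,\frac{\hat g}{1+2\lambda}\Big)\le H(\hat b,\hat g)+o_p(1)\le H(b^*,(1-2\lambda)g^*)+o_p(1)\le M(b^*,g^*)+o_p(1).$$

Strong convexity of $M$ gives $\hat g-g^*=o_p(1)$. □

*Proof of Theorem 4.1.* Write $\tilde\gamma=T_1-T_2$, where $T_1=n^{-1}\int_0^{n/2}\hat\gamma_t\,dt$ and $T_2$ is the corresponding quantity for $-u$. It suffices to expand $T_1$.

Fix a small $\eta$ and let $k_0=\lfloor\eta r^2\rfloor$. Let $\mathcal E$ be the intersection of $\mathcal G$ with the event of Lemma 2.1(b) for $k_0$. Its probability is close to one when $K$ is large and $\eta$ is small. On $\mathcal E$ we have $|\hat g_t|\le C$ for $t\le k_0$. For $\kappa\to\infty$, Lemma 2.1(d) gives

$$n^{-1}\int_\kappa^{n/2}|\hat\gamma_t|\,dt=O_p(n^{1/\alpha-1}\kappa^{1/2-1/\alpha}). \tag{4.1}$$

(i) By (4.1),

$$T_1/\sigma_n=\int_0^{k_0}n^{-1/\alpha}v_{\lceil t\rceil}\,\hat g_t\,dt+o_p(1).$$

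On $\mathcal E$ the integrand is bounded by the integrable function $C\lceil t\rceil^{-1/\alpha}$. Any fixed number of the pairs $(n^{-1/\alpha}v_k,\zeta_k)$ converge jointly in law to the arrival variables $\Gamma_k^{-1/\alpha}$ and the steps of $S^\mu$. Their counterparts for $-u$ converge to an independent copy.

Each $S_t^\mu$ has a density, so $S^\mu_t\cdot g$ almost surely has the unique maximizer $\nabla h_D(S_t^\mu)$ over $D$. Lemma 4.2 then gives $\hat g_t-\nabla h_D(S_t)\to0$ in probability for each $t$, with any subgradient used where the gradient does not exist. Dominated convergence and the continuous mapping theorem prove (i).

Without the convergence assumptions on the design, the exact order for $\alpha<1$ follows from Theorem 2.1(i) and (3.3).

(ii) Write $h=h_{D_n}$. We first show that near-maximizers are stable: for standard normal $Z$ and $0<\Delta\le1$,

$$E\operatorname{diam}\{g\in D_n:Z\cdot g\ge h(Z)-\Delta\}\le C\sqrt\Delta. \tag{4.2}$$

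If $g_1,g_2$ lie in this set and $e$ is a unit vector, then

$$\lambda\,e\cdot(g_1-g_2)\le h(Z+\lambda e)+h(Z-\lambda e)-2h(Z)+2\Delta.$$

For $\lambda\le1$ the second difference has mean at most $C\lambda^2$, as is seen by transferring it to the normal density and using $|h(x)|\le|x|$. Take $\lambda=\sqrt\Delta$ and sum over the coordinate vectors to get (4.2).

By Lemma 4.1, $|S_t-W_1(t)|\le\epsilon_1\sqrt t$ outside an event of probability $C\epsilon_1$, where $\epsilon_1=(t^{-c}+t/n)^{1/3}$. Combine this with Lemma 4.2, and apply (4.2) with $Z=W_1(t)/\sqrt t$ and $\Delta=C(\sqrt\epsilon+\epsilon_1)$. For $1\le t\le k_0$, we obtain

$$E\big[\,|\hat g_t-\nabla h(W_1(t))|\,;\mathcal E\big]\le C\big(t^{-c}+(t/r^2)^c+1\{\tau<\epsilon\}\big), \tag{4.3}$$

where $\tau$ and $\epsilon$ are as in Lemma 4.2. The integral of the right side against $dt/t$ over $[1,k_0]$ is bounded in $n$.

Put $a(t)=n^{-1}F^{-1}(1-t/n)$. Then $ta(t)\to1$ uniformly on $[1,r^2]$. The mean value theorem and the variance of uniform order statistics give

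$$E\big[\,|v_{\lceil t\rceil}/n-a(t)|\,;\mathcal G\big]\le Ct^{-3/2}.$$

Together with (4.1) and (4.3), this shows that

$$rT_1=\int_1^{r^2}a(t)\nabla h(W_1(t))\,dt+O_p(1).$$

The processes $X_i(s)=e^{-s/2}W_i(e^s)$ are independent stationary Ornstein–Uhlenbeck processes with correlation $e^{-s/2}$. Since $\nabla h$ is homogeneous of degree zero,

$$r\tilde\gamma=\int_0^{2\log r}e^sa(e^s)\big[\nabla h(X_1(s))-\nabla h(X_2(s))\big]ds+O_p(1). \tag{4.4}$$

For scalar $\phi$ and bounded $b$, the Hermite expansion gives

$$\operatorname{Var}\int_0^Tb(s)\phi(X_1(s))\,ds\le4T\|b\|_\infty^2\,E\phi(Z)^2.$$

Also $\nabla h_{D_n}\to\nabla h_D$ boundedly and almost everywhere. The integrand in (4.4) is centered. We may therefore replace $e^sa(e^s)$ by $1$ and $h$ by $h_D$, at a cost of $o_p(\sqrt{\log r})$.

For centered square-integrable $\phi$, the variable $T^{-1/2}\int_0^T\phi(X_1(s))\,ds$ is asymptotically normal with variance $2\int_0^\infty E[\phi(X_1(0))\phi(X_1(s))]\,ds$. This is the central limit theorem of Bhattacharya (1982), which applies because the process has a spectral gap. Taking $T=2\log r$ and $\rho=e^{-s/2}$, and adding the two tails, gives $\Sigma_D$.

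Since $D$ contains the origin and a unit vector,

$$E[Z\cdot\nabla h_D(Z)]=Eh_D(Z)\ge(2\pi)^{-1/2}.$$

So $\nabla h_D$ has a nonzero linear Hermite component, and $\Sigma_D\ne0$. By Blaschke's selection theorem, every subsequence of the $D_n$ has a convergent subsequence. This gives the exact order for all designs.

(iii) Comparison with $g=0$ shows that $G=G_n(s,x)$ satisfies

$$\tfrac12\alpha s|G|^2+(|G|-1)^+\le|x||G|.$$

Hence $|G|\le2|x|/(\alpha s)$ always, and $|G|\le2$ when $|x|\le1/2$. It follows that

$$\|G_n(s,W(s))\|_{L^4}\le C(1\wedge s^{-1/2}).$$

Thus $Y_n$ is bounded in $L^4$, and the part of its integral outside $[\eta,1/\eta]$ is uniformly small. The corresponding parts of $T_1/\sigma_n$ are $O_p(\eta^{1-1/\alpha})$ and $O_p(\eta^{1/\alpha-1/2})$, by Lemma 2.1(b) and (4.1).

For $t=sr^2$ with $s\in[\eta,1/\eta]$, apply Lemma 2.1(c) to a bounded number of blocks. There is a deterministic $m=O(r)$ such that, on an event of probability close to one,

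$$|\hat\gamma_t|\le C(n/r^2)^{1+1/\alpha}\big[F(v_{\lceil t\rceil-m})-F(v_{\lceil t\rceil+m})\big].$$

The bracket has $L^2$ norm $O(r/n)$. So on this event $r\hat\gamma_{sr^2}/(n/r^2)^{1/\alpha}$ is bounded in $L^2(ds\times P)$, and Lemma 4.3 may be integrated over $[\eta,1/\eta]$. Letting $\eta\to0$ proves the representation, with the Brownian motions $W_i(sr^2)/r$.

Finally, let $e$ be a unit vector in $D_n$. Comparison with $g=\lambda e$ gives

$$x\cdot G_n(s,x)\ge\max_{0\le\lambda\le1}\big(\lambda\,x\cdot e-\tfrac12\alpha s\lambda^2\big)\ge0.$$

Therefore

$$E[W(1)\cdot Y_n]=\int_0^\infty s^{-1/\alpha}\,\frac{s\wedge1}s\,E\big[W(s)\cdot G_n(s,W(s))\big]ds\ge c>0.$$

The copy $Y_{n2}$ is independent of the Brownian motion defining $Y_{n1}$. With the $L^4$ bound, this shows that no subsequence of $Y_{n1}-Y_{n2}$ tends to zero in probability. □

*Remark.* Suppose $d=1$. Then $D_n$ is an interval of half-length $r\ell_n$, where

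$$\ell_n=\tfrac12\Big(\frac1{\max z_i}+\frac1{|\min z_i|}\Big).$$

The covariance of the signs of $Z$ and $Z_\rho$ is $(2/\pi)\arcsin\rho$, and $\int_0^1\rho^{-1}\arcsin\rho\,d\rho=(\pi/2)\log2$. The standard Cauchy tail is asymptotic to $1/(\pi x)$. So, for standard Cauchy errors and every design satisfying X with $r_n\to\infty$,

$$\frac{\tilde\gamma-\gamma}{\ell_n\sqrt{\log r_n}}\ \to\ N\Big(0,\frac{16\log2}{\pi^2}\Big). \tag{4.5}$$

The results apply conditionally to i.i.d. rows that are independent of the errors and have a nonsingular covariance and a moment of order $2+\delta$. For normal rows, $r_n\sim\sqrt{2\log n}$ and $D_n$ tends to the unit ball, almost surely, so (4.5) gives (1.3). For independent Student($\nu$) columns with $\nu>2$, both $r_nn^{-1/\nu}$ and its reciprocal are bounded in probability.

Table 4.1 lists the resulting orders. Under symmetric stable errors, each least squares slope is stable with scale of order $n^{1/\alpha-1}$. In every case covered by Theorem 4.1, $\sigma_n$ is of smaller order than this.

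Table 4.1

**ORDER OF THE SLOPE ERROR UNDER SYMMETRIC STABLE ERRORS**

| Estimator and design | $\alpha=4/5$ | Cauchy | $\alpha=3/2$ |
|---|---|---|---|
| Least squares, either design | $n^{1/4}$ | $1$ | $n^{-1/3}$ |
| Untrimmed mean, normal design | $n^{1/4}(\log n)^{-1/2}$ | $(\log\log n/\log n)^{1/2}$ | $n^{-1/3}(\log n)^{-1/6}$ |
| Untrimmed mean, Student(3) design | $n^{-1/12}$ | $n^{-1/3}(\log n)^{1/2}$ | $n^{-4/9}$ |

These rates are all slower than $n^{-1/2}$, so deliberate trimming remains preferable. The argument depends on the errors at the leverage points having the same law as the others. Heteroscedastic errors, and designs without a moment of order above two, such as the Cauchy design, are not covered.
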